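# Decentralized Posterior Sampling for Heterogeneous Mean Field Games at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic stochastic games in which $n$ agents interact through the empirical distribution of their actions. Each agent has its own unknown rewards and transitions, and observes only its own trajectory and the action distribution. Agarwal, Aggarwal, Ghosh and Tiwari proposed posterior sampling for this setting. They assumed that the action distribution converges and left the rate open. We remove this assumption and give a rate. In our algorithm, each agent samples a model from a private optimistic posterior and responds to a forecast computed from public data. Suppose the agents' models are chosen arbitrarily from a finite class $\Theta$ of Lipschitz models. Then every agent's average Nash gap over $K$ episodes is $O(\sqrt{\log|\Theta|/K}+\sqrt{\log n/n})$, without monotonicity or contraction. The order in $K$ is optimal, and the order in $n$ is optimal for oblivious strategies up to the logarithm. The constant can be exponential in the episode length. When a small random fraction of agents stabilizes the population, all constants become polynomial, with exponents $1/3$ in place of $1/2$.

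## I. Introduction

In many multi-agent systems, an agent is affected by the others only through their aggregate behavior. The price paid by a household depends on total demand, and the risk faced by a computer depends on how many others are protected. Mean field games model such systems by replacing the joint action with its empirical distribution. In practice the agents also differ from one another, do not know their own dynamics, and keep their data private. Each must learn while the population around it is learning too.

Agarwal, Aggarwal, Ghosh and Tiwari [1] proposed that each agent run posterior sampling [2] and play an oblivious best response, which depends only on its own state and the time step. Their main theorem states that the strategy and the limiting action distribution form a mean-field equilibrium (MFE), and that the value estimates converge to the optimal value. They assume that the action distribution has a limit, which can fail (Section II-B), and they pose the convergence rate as an open problem.

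Later work obtained rates under structural assumptions. The results of [3], [4] need contraction, which [4] obtains by regularization. Hu and Zhang [5] treat identical agents whose transitions do not depend on the population. Their cumulative Nash regret is $\tilde O(K^{3/4}+Kn^{-1/2})$ for strongly monotone games and $\tilde O(K^{11/12}+Kn^{-1/6})$ for monotone games. Yardim and He [6] let the agents differ, but need monotonicity and incur a bias that grows with the differences. Other decentralized results assume that best replies converge [7], concern one-shot games with a scalar aggregate [8], or are asymptotic [9].

Without such structure, the strongest result we know is due to Huang, He and Krause [10]. Given a finite model class, they find an $\epsilon$-equilibrium from $\tilde O(\epsilon^{-2})$ trajectories. Their learner is central: it sets the policy of an infinite population and collects trajectories of a deviating agent. The guarantee concerns the final output and not the play during learning. Their multi-type extension has groups fixed in advance, and its complexity grows with the number of groups.

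The key contribution of this paper is an algorithm with cumulative Nash regret $\tilde O(\sqrt{K\log|\Theta|}+K/\sqrt n)$ for every agent, measured in the actual $n$-player game. It needs no central learner, no shared trajectories, no similarity between agents, and no monotonicity or contraction. Although there are $|\Theta|^n$ possible games, only $\log|\Theta|$ enters the bound. To our knowledge, no rate was known in this generality. We also give a variant with polynomial dependence on the episode length, a rate for all Lipschitz games, and lower bounds. These results are statistical. Like the method of [10], and unlike that of [5], the algorithm is not computationally efficient.

Several ingredients come from earlier work. The optimistic posterior and its decoupling analysis are due to Zhang [11] and Agarwal and Zhang [12]. Reaching equilibrium through smooth responses to a public forecast goes back to Kakade and Foster [13]. Kalai and Shmaya [14] showed that equilibrium play in large Bayesian games has few unpredictable periods. Our forecast reweights a synthetic population, as in [15], by Jeffrey's rule, which is an information projection [16]. Its analysis counts transcripts, as in adaptive data analysis [17]. The new parts are the use of these tools to predict a population of private learners (Lemma 1) and the stabilization scheme (Lemmas 2 and 3).

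## II. Background

### A. Stochastic Game

There are $n\ge2$ agents, a state space $\mathcal S$ of size $S$, and an action space $\mathcal A$ of size $A\ge2$. The game is played for $K$ episodes of $\tau$ steps, and each episode starts with all agents in a state $s^\circ$. We write $\|\cdot\|$ for total variation distance.

A *model* $\theta$ is a family of distributions $P_j^\theta(r,s'\mid s,a,\alpha)$ on $\{0,1\}\times\mathcal S$, indexed by $j\in[\tau]$, $s\in\mathcal S$, $a\in\mathcal A$ and $\alpha\in\Delta(\mathcal A)$. Agent $i$ has a fixed model $\theta_i$, which no agent knows.

At step $j$ of episode $k$, the agents act simultaneously and the empirical distribution $\alpha_{k,j}$ of their actions is announced. Each agent $i$ then privately receives an outcome $o=(r,s')$, consisting of a reward and a next state. The outcomes are drawn independently from $P_j^{\theta_i}(\cdot\mid s,a,\alpha_{k,j})$, where $(s,a)$ is that agent's state and action.

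Rewards in $[0,1]$ and discounting reduce to this form by randomized rounding. A random initial state costs one extra step. The distribution of the *other* agents' actions, used in [1], is a function of $\alpha$ and the agent's own action.

All models are assumed Lipschitz:
$$\|P_j^\theta(\cdot\mid s,a,\alpha)-P_j^\theta(\cdot\mid s,a,\alpha')\|\le L\|\alpha-\alpha'\|.$$
Let $L_p\le L$ be a Lipschitz constant for the next-state marginals, and put
$$\Lambda=\sum_{j=0}^{\tau-1}(1+L_p)^j .$$
In particular, $\Lambda=\tau$ when only the rewards depend on the population.

The agents share a finite class $\Theta$ of models and a prior $g$ on it. The true models need not be drawn from $g$, or even belong to $\Theta$. We assume a known $C\ge1$ such that, for each $i$, some $\bar\theta_i\in\Theta$ satisfies
$$\log\frac1{g(\bar\theta_i)}+K\tau D_i\le C,\qquad D_i=\sup_{j,s,a,\alpha}\mathrm{KL}\big(P_j^{\theta_i}(\cdot\mid s,a,\alpha)\,\big\|\,P_j^{\bar\theta_i}(\cdot\mid s,a,\alpha)\big).\tag{1}$$
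If every $\theta_i$ lies in $\Theta$ and $g$ is uniform, one may take $C=\max\{1,\log|\Theta|\}$.

### B. Problem Formulation

A *flow* is a sequence $\beta\in\Delta(\mathcal A)^\tau$. For a model $\theta$ and a flow $\beta$, backward induction from $V_{\tau+1}^\theta=0$ defines
$$Q_j^\theta(s,a\mid\beta)=\sum_{r,s'}P_j^\theta(r,s'\mid s,a,\beta_j)\big[r+V_{j+1}^\theta(s'\mid\beta)\big],\qquad V_j^\theta(s\mid\beta)=\max_aQ_j^\theta(s,a\mid\beta).$$
We write $V^\theta(\beta)=V_1^\theta(s^\circ\mid\beta)$.

**Definition 1.** A strategy is *oblivious* if it draws each action independently from a distribution $\pi_j(\cdot\mid s)$ that depends only on the step and the agent's own state.

In an MFE, the agents' strategies are optimal against a flow and together generate that flow. We measure both conditions directly in the $n$-player game. Let $J_i(\sigma)$ be the expected reward of agent $i$ in one episode under the strategy profile $\sigma$, and let
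$$\mathrm{Gap}_i(\sigma)=\sup_{\sigma_i'}J_i(\sigma_i',\sigma_{-i})-J_i(\sigma).$$
The deviation $\sigma_i'$ may use the current states and the past trajectories of all agents.

**Definition 2.** Suppose that in episode $k$ the agents play the profile $\sigma_k$ and anticipate the flow $\beta_k$, and agent $i$ estimates its value as $\hat V_{i,k}$. The *consistency error* and the *equilibrium error* are
$$\delta_k=\sum_{j=1}^\tau\|\alpha_{k,j}-\beta_{k,j}\|,\qquad \mathrm{Err}_{i,k}=\mathrm{Gap}_i(\sigma_k)+|\hat V_{i,k}-J_i(\sigma_k)|.$$

The equilibrium error also bounds the distance from $\hat V_{i,k}$ to the true best-response value. These errors therefore quantify both conclusions of the theorem in [1].

Best responses alone do not make them small. Take $S=\tau=1$, two actions, and a known mean reward $1-\alpha(a)$. If all agents best respond to the last distribution and break ties in the same way, they alternate between the two actions forever. Every gap is then $1-1/n$.

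## III. Proposed Algorithm

Each agent keeps a private posterior over its own model and a copy of a public forecast. Given a sampled model $\theta$ and a flow $\beta$, it uses the nearly greedy oblivious strategy
$$\pi_j^{\theta,\beta}(a\mid s)\propto\exp\big(K\tau\log A\cdot Q_j^\theta(s,a\mid\beta)\big).$$
This strategy has full support and is continuous in $\beta$. Since entropy is at most $\log A$, the Gibbs variational formula gives
$$0\le V_j^\theta(s\mid\beta)-\sum_a\pi_j^{\theta,\beta}(a\mid s)Q_j^\theta(s,a\mid\beta)\le\frac1{K\tau}.\tag{2}$$

---

**Algorithm 1: Posterior sampling with a public forecast (agent $i$)**

**Input:** prior $g$, optimism $\lambda>0$, stabilizer probability $\varepsilon\in[0,1]$.

Set $q_{i,1}=g$. For $k=1,\dots,K$:

1. Obtain the flow $\beta_k$ from Algorithm 2.
2. Privately sample $\vartheta_{i,k}\sim q_{i,k}$, and set $\hat V_{i,k}=V^{\vartheta_{i,k}}(\beta_k)$.
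3. Toss a private coin. With probability $\varepsilon$ be a *stabilizer* for this episode, and otherwise be *regular*.
4. For $j=1,\dots,\tau$, play $a_j\sim\pi_j^{\vartheta_{i,k},\beta_k}(\cdot\mid s_j)$ if regular. If a stabilizer, play $a_j\sim u_{k,j}$, given by Algorithm 2. Observe $\alpha_{k,j}$ and the outcome $o_j$.
5. Update
$$q_{i,k+1}(\theta)\propto q_{i,k}(\theta)\,e^{\lambda V^\theta(\beta_k)}\prod_{j=1}^\tau P_j^\theta(o_j\mid s_j,a_j,\alpha_{k,j})^{1/4}.$$

---

If all weights in Line 5 vanish, the posterior is left unchanged. By (1), this has probability zero.

The forecast follows a *virtual agent* that runs Algorithm 1 and hears the real announcements. It maintains a distribution $w$ over pairs $(\theta,h)$. Here $\theta\in\Theta$ is the virtual agent's model, and $h$ is its private history of samples, coins, actions and outcomes.

---

**Algorithm 2: Public forecast**

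Start with $w=g$ and the empty history. At the beginning of episode $k$:

1. Extend $w$ by the virtual agent's sample $\vartheta$ and coin.
2. For a flow $\beta$, simulate a virtual agent drawn from $w$ as follows. It moves according to $P_j^\theta(\cdot\mid s,a,\beta_j)$. It plays $\pi^{\vartheta,\beta}$ if regular, and uniformly if a stabilizer. Let $\Phi_j(\beta)$ be the law of its action at step $j$. Let $\beta_k$ be the lexicographically smallest solution of $\Phi(\beta)=\beta$.

At each step $j$:

3. Let $m$ be the $w$-probability of being a stabilizer. Let $y(a)$ be the $w$-probability of being regular and playing $a$ at this step. If $m>0$ and all entries of $(\beta_{k,j}-y)/m$ are at least $1/(2A)$, let $u_{k,j}$ be this vector. Otherwise let $u_{k,j}$ be uniform.
4. Extend $w$ by the virtual agent's action $a$, whose law is $\hat\alpha_{k,j}=y+m\,u_{k,j}$.
5. When $\alpha_{k,j}$ is announced, multiply each weight by $\alpha_{k,j}(a)/\hat\alpha_{k,j}(a)$.
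6. Extend $w$ by an outcome with law $P_j^\theta(\cdot\mid s,a,\alpha_{k,j})$.

---

Every line is well defined. The map $\Phi$ is continuous, so its fixed-point set is compact and, by Brouwer's theorem, nonempty. The entries of $(\beta_{k,j}-y)/m$ sum to one. The law $\hat\alpha_{k,j}$ has full support, and Line 5 preserves total mass.

Algorithm 2 is deterministic given the announcements, so all agents compute the same forecast without communicating.

Let $\mathcal F_k$ denote the history of all agents before episode $k$, and let $\mathcal G_k$ also include their samples in episode $k$. The profile $\sigma_k$ consists of Lines 3 and 4 of Algorithm 1 and is determined by $\mathcal G_k$. It is oblivious when $\varepsilon=0$.

## IV. Convergence Result

**Theorem 1.** *Let $\theta_1,\dots,\theta_n$ be any models satisfying (1), with $C\le K$. Put*
$$\lambda=\frac1{3\tau^2}\sqrt{\frac C{SAK}},\qquad b=\frac CK+\frac{\tau A\log(n+1)}n .$$
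*If all agents run Algorithm 1, the following hold for every agent $i$.*

*(a) If $\varepsilon=0$, then $\frac1K\sum_k\mathbb E\,\delta_k\le\Lambda\sqrt{\tau b/2}$ and*
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Err}_{i,k}\le9\tau^2\sqrt{\frac{SAC}K}+6\tau L\Lambda\sqrt{\tau b}.\tag{3}$$

*(b) If $\varepsilon=\tau A\big((1+L_p)^2b\big)^{1/3}\le1$, then $\frac1K\sum_k\mathbb E\,\delta_k\le5\varepsilon/2$ and*
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Err}_{i,k}\le9\tau^2\sqrt{\frac{SAC}K}+18\tau(1+L)\varepsilon.\tag{4}$$

The factor $\Lambda$ in (a) can be exponential in $\tau$. This is a familiar obstacle: in state-coupled games, even an exact MFE of a known model can be highly exploitable unless $n$ is exponential in $\tau$ [18]. Part (b) avoids it for action-coupled games by using feedback. It reaches any accuracy with $K$ and $n$ polynomial in $S,A,\tau,L,C$ and the inverse accuracy.

We first show that the one-step predictions $\hat\alpha_{k,j}$ are accurate (Section IV-A), and then that the flows $\beta_k$ are accurate (Section IV-B). They remain so when one agent deviates (Section IV-C). We then analyze the private posterior (Section IV-D) and complete the proof (Section IV-E). Extensions and lower bounds follow.

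### A. The Population Is Predictable One Step Ahead

Let $e_{k,j}=\|\alpha_{k,j}-\hat\alpha_{k,j}\|$ and $e_k=\sum_je_{k,j}$.

**Lemma 1.** *For every $\varepsilon\in[0,1]$,*
$$\mathbb E\sum_{k,j}\mathrm{KL}(\alpha_{k,j}\,\|\,\hat\alpha_{k,j})\le Kb,\qquad\text{and hence}\qquad\frac1K\sum_k\mathbb E\,e_k^2\le\frac{\tau b}2 .$$

*Proof.* Index the $K\tau$ steps by $t$. A *transcript* is a sequence $\omega=(\alpha_t)_t$ of empirical distributions of $n$ actions. There are at most $(n+1)^{AK\tau}$ transcripts, and each determines all quantities in Algorithm 2.

Fix $\omega$. Let $\mu_\theta^\omega$ be the law of the complete private history of a single agent with model $\theta$ that runs Algorithm 1 with the announcements fixed to $\omega$. By construction, the final value of $w$ is
$$w^\omega(\theta,h)=g(\theta)\,\mu_\theta^\omega(h)\prod_t\frac{\alpha_t(a_t)}{\hat\alpha_t(a_t)},\tag{5}$$
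where $a_t$ are the actions in $h$. Its marginal $W^\omega(h)=\sum_\theta w^\omega(\theta,h)$ is a probability distribution.

In the real game, the histories $h_1,\dots,h_n$ determine a transcript $\Omega$. Multiplying the conditional probabilities step by step shows that these histories have joint probability $\prod_i\mu_{\theta_i}^\Omega(h_i)$. Therefore
$$\mathbb E\prod_i\frac{W^\Omega(h_i)}{\mu_{\theta_i}^\Omega(h_i)}\le\sum_\omega\sum_{h_1,\dots,h_n}\prod_iW^\omega(h_i)\le(n+1)^{AK\tau}.$$
Apply Jensen's inequality and use $W^\Omega(h_i)\ge w^\Omega(\bar\theta_i,h_i)$. By (5),
$$\mathbb E\sum_t\sum_i\log\frac{\alpha_t(a_{i,t})}{\hat\alpha_t(a_{i,t})}\le AK\tau\log(n+1)+\sum_i\left[\log\frac1{g(\bar\theta_i)}+\mathbb E\log\frac{\mu_{\theta_i}^\Omega(h_i)}{\mu_{\bar\theta_i}^\Omega(h_i)}\right].$$

In the last ratio, the probabilities of samples, coins and actions cancel. Each of the $K\tau$ outcomes contributes at most $D_i$ in conditional expectation, so each bracket is at most $C$. Since $\alpha_t$ is the empirical distribution of the actions $a_{i,t}$, the inner sum on the left equals $n\,\mathrm{KL}(\alpha_t\|\hat\alpha_t)$. Dividing by $n$ proves the first claim.

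The second follows from $e_k^2\le\tau\sum_je_{k,j}^2$ and Pinsker's inequality. ∎

### B. The Forecast Flow Is Consistent with the Play

**Lemma 2.** *If $\varepsilon=0$, then $\delta_k\le\Lambda e_k$. If $\varepsilon>0$ and $\kappa=\varepsilon/(3A(1+L_p))$, then $\delta_k\le\kappa+\tau e_k^2/\kappa^2$.*

*Proof.* Fix $k$ and drop it from doubly indexed quantities. Describe a regular virtual agent at step $j$ by $(\theta,\vartheta,s_j)$, and represent all stabilizers by a single absorbing point $\dagger$. Let $\nu_j$ be the law of this description under $w$ just before step $j$. Let $\nu_j^0$ be its law in the simulation that defines $\Phi(\beta_k)$. Put $t_j=\|\nu_j-\nu_j^0\|$, so that $t_1=0$.

Let $T_{j,\alpha}$ be the Markov kernel that fixes $\dagger$ and otherwise draws an action from $\pi_j^{\vartheta,\beta_k}$ and a next state from $P_j^\theta(\cdot\mid s,a,\alpha)$. Then $\nu_{j+1}^0=\nu_j^0T_{j,\beta_j}$. Without Line 5 of Algorithm 2, we would have $\nu_{j+1}=\nu_jT_{j,\alpha_j}$. That line moves $w$ by
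$$\frac12\sum_a\hat\alpha_j(a)\left|\frac{\alpha_j(a)}{\hat\alpha_j(a)}-1\right|=e_{k,j}.$$
Markov kernels do not increase total variation distance, so
$$t_{j+1}\le t_j+e_{k,j}+L_p\|\alpha_j-\beta_j\|.\tag{6}$$

Suppose $\varepsilon=0$. The laws $\hat\alpha_j$ and $\beta_j=\Phi_j(\beta_k)$ arise from $\nu_j$ and $\nu_j^0$ through the same action kernel. Hence $\|\alpha_j-\beta_j\|\le z_j:=t_j+e_{k,j}$. By (6), $z_{j+1}\le(1+L_p)z_j+e_{k,j+1}$. Iterating and summing gives $\delta_k\le\Lambda e_k$.

Suppose $\varepsilon>0$. If $e_k>\kappa$, the claim follows from $\delta_k\le\tau$. If $e_k\le\kappa$, we prove by induction that
$$t_j\le(1+L_p)\sum_{l<j}e_{k,l}.$$
Assume this for $j$, so that $t_j\le\varepsilon/(3A)$. The fixed-point equation reads $\beta_j(a)=y^0(a)+\varepsilon/A$, where $y^0$ is the analogue of $y$ under $\nu_j^0$. We have $|y(a)-y^0(a)|\le t_j$ and $|m-\varepsilon|\le t_j\le\varepsilon/6$. Thus $m>0$ and
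$$\frac{\beta_j(a)-y(a)}m\ge\frac{2\varepsilon/(3A)}{7\varepsilon/6}>\frac1{2A}.$$
Line 3 therefore makes $\hat\alpha_j=\beta_j$, so $\|\alpha_j-\beta_j\|=e_{k,j}$. Now (6) completes the induction. It follows that $\delta_k=e_k\le\kappa$. ∎

The second case uses action coupling. A stabilizer's state affects nobody else, so its corrections create no further error during the episode.

### C. One Agent Has Little Effect on the Population

**Lemma 3.** *Condition on $\mathcal G_k$, and let $\mathbb E'$ denote expectation when agent $i$ uses an arbitrary deviation in episode $k$. Then $\mathbb E'\delta_k\le\mathbb E[\delta_k\mid\mathcal G_k]+\eta$, where*
$$\eta=\frac\Lambda n\quad\text{if }\varepsilon=0,\qquad\qquad\eta=\tau^2\sqrt{\frac{2A}{n\varepsilon}}\quad\text{if }\varepsilon>0 .$$

*Proof.* We couple two copies of the episode, one with the deviation and one without.

Let $\varepsilon=0$. Call agent $i$ *separated*, and call any other agent separated once its states in the two copies have differed. Unseparated agents take the same actions in both copies, and their next states are maximally coupled. If $N_j$ agents are separated at step $j$, then $\|\alpha_j-\alpha_j'\|\le N_j/n$. Each remaining agent then separates with probability at most $L_pN_j/n$. Hence $\mathbb EN_j\le(1+L_p)^{j-1}$, and $\mathbb E\sum_j\|\alpha_j-\alpha_j'\|\le\Lambda/n$.

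Let $\varepsilon>0$. Give the other agents the same coins in both copies, and let $N\sim\mathrm{Bin}(n-1,\varepsilon)$ count the stabilizers among them. Suppose that before step $j$ the announcements agree, and so do the states of the regular agents other than $i$. Both copies then use the same $u=u_{k,j}$, with entries at least $1/(2A)$. Give those regular agents the same actions. Say agent $i$ plays $a$ in one copy and $a'$ in the other.

In each copy, the action counts $M$ of the $N$ stabilizers have law $\mathrm{Mult}(N,u)$. Let $\mathbf 1_a$ be the unit vector at $a$. The density of $M+\mathbf 1_a$ with respect to $\mathrm{Mult}(N+1,u)$ is
$$x\mapsto\frac{x_a}{(N+1)u(a)},$$
and its variance is at most $2A/(N+1)$. These two laws are therefore within distance $\frac12\sqrt{2A/(N+1)}$, and the same holds for $a'$.

We can thus couple the stabilizers so that the announcements at step $j$ agree, except with probability at most $\sqrt{2A/(N+1)}$. When they agree, give the other regular agents the same next states. Since $\mathbb E[1/(N+1)]\le1/(n\varepsilon)$, all $\tau$ announcements agree except with probability at most $\tau\sqrt{2A/(n\varepsilon)}$. The claim follows from $0\le\delta_k\le\tau$. ∎

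### D. Sampling Controls the Gap and the Value Estimate

Fix agent $i$. Write $P^*$, $V^*$ and $q_k$ for $P^{\theta_i}$, $V^{\theta_i}$ and $q_{i,k}$. For a triple $x=(j,s,a)$, define
$$\ell_\theta(x,\alpha)=\|P_j^\theta(\cdot\mid s,a,\alpha)-P_j^*(\cdot\mid s,a,\alpha)\|,$$
which is $2L$-Lipschitz in $\alpha$. Let $x_{k,j}$ be the triple that agent $i$ visits at step $j$ of episode $k$. Put $X_k(\theta)=\sum_j\ell_\theta(x_{k,j},\alpha_{k,j})^2$ and
$$X=\sum_k\mathbb E\sum_\theta q_k(\theta)X_k(\theta),\qquad U=\sum_k\mathbb E\big[V^*(\beta_k)-\hat V_{i,k}\big],\qquad F=\sum_k\mathbb E\,\delta_k.$$

The next two lemmas adapt the analysis of [11], [12]. The difference is that the agent plans against $\beta_k$, while its data come from announcements that depend on its own actions.

**Lemma 4.** *If $\lambda\tau\le1/3$, then*
$$U+\frac X{10\tau\lambda}\le\frac C\lambda+\lambda\tau^2K+\tau^{3/2}\sqrt{KC}.$$

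*Proof.* Let $R_k(\theta)=\prod_j(P_j^\theta/P_j^*)(o_j\mid s_j,a_j,\alpha_{k,j})$ be the likelihood ratio in episode $k$. Any two distributions satisfy
$$\sum_o\sqrt{P(o)P'(o)}\le\sqrt{1-\|P-P'\|^2}\le e^{-\|P-P'\|^2/2}.$$
Each announcement is determined before the corresponding outcome is drawn. Conditioning step by step therefore gives
$$\mathbb E\big[R_k(\theta)^{1/2}e^{X_k(\theta)/2}\mid\mathcal F_k\big]\le1.$$
For $0\le z\le\tau$, we have $R^{1/4}\le\frac12(R^{1/2}e^{z/2}+e^{-z/2})$ and $e^{-z/2}\le1-z/(3\tau)$. Hence
$$\mathbb E\big[R_k(\theta)^{1/4}\mid\mathcal F_k\big]\le1-\frac{\mathbb E[X_k(\theta)\mid\mathcal F_k]}{6\tau}.$$

Let $v_k(\theta)=V^\theta(\beta_k)-V^*(\beta_k)$, which is determined by $\mathcal F_k$. Since $|\lambda v_k|\le1/3$, we have $0.6\le e^{\lambda v_k}\le1+\lambda v_k+\lambda^2\tau^2$. Put
$$Z_k=\sum_\theta q_k(\theta)e^{\lambda v_k(\theta)}R_k(\theta)^{1/4}.$$
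Using $\log Z_k\le Z_k-1$, we obtain
$$\sum_k\mathbb E\log Z_k\le-\lambda U+\lambda^2\tau^2K-\frac X{10\tau}.\tag{7}$$

The posterior update telescopes to $\prod_kZ_k=\sum_\theta g(\theta)\prod_ke^{\lambda v_k(\theta)}R_k(\theta)^{1/4}$. Keep only the term $\bar\theta_i$. We have $\mathbb E\log R_k(\bar\theta_i)\ge-\tau D_i$. Pinsker's inequality and backward induction give $|v_k(\bar\theta_i)|\le\tau^2\sqrt{D_i}$. By (1),
$$\sum_k\mathbb E\log Z_k\ge-C-\lambda K\tau^2\sqrt{C/(K\tau)}.$$
Combine this with (7) and divide by $\lambda$. ∎

**Lemma 5.** *With $\eta$ as in Lemma 3,*
$$\sum_k\mathbb E\,\mathrm{Err}_{i,k}\le U+2\tau\sqrt{\tau SAKX}+7\tau LF+K(\tau L\eta+2\tau\varepsilon)+2 .$$

*Proof.* Fix $k$, write $\beta=\beta_k$ and $\vartheta=\vartheta_{i,k}$, and first condition on $\mathcal G_k$. For any model $\theta$, the rewards of agent $i$ satisfy
$$\sum_jr_j-V^\theta(\beta)=\sum_j\big[r_j+V_{j+1}^\theta(s_{j+1}\mid\beta)-V_j^\theta(s_j\mid\beta)\big].$$
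The quantity $r_j+V_{j+1}^\theta(s_{j+1}\mid\beta)$ lies in $[0,\tau]$. Given the past and the current actions, its mean differs from $Q_j^\theta(s_j,a_j\mid\beta)$ by at most $\tau\big(\ell_\theta(x_{k,j},\beta_j)+L\|\alpha_{k,j}-\beta_j\|\big)$. Thus, whatever strategy agent $i$ uses,
$$\Big|\mathbb E\sum_jr_j-V^\theta(\beta)+\mathbb E\sum_j\big[V_j^\theta(s_j\mid\beta)-Q_j^\theta(s_j,a_j\mid\beta)\big]\Big|\le\tau\,\mathbb E\Big[\sum_j\ell_\theta(x_{k,j},\beta_j)+L\delta_k\Big].\tag{8}$$

Apply (8) to a deviation, with $\theta=\theta_i$. Then $\ell_\theta=0$ and $V_j^\theta\ge Q_j^\theta$, so Lemma 3 gives
$$\sup_{\sigma_i'}J_i(\sigma_i',\sigma_{-i,k})\le V^*(\beta)+\tau L\big(\mathbb E[\delta_k\mid\mathcal G_k]+\eta\big).$$
Consequently,
$$\mathrm{Err}_{i,k}\le V^*(\beta)-\hat V_{i,k}+2|\hat V_{i,k}-J_i(\sigma_k)|+\tau L\big(\mathbb E[\delta_k\mid\mathcal G_k]+\eta\big).\tag{9}$$

Next apply (8) with $\theta=\vartheta$, conditionally on agent $i$ being regular, and use (2). If the agent is a stabilizer, its total reward differs from $\hat V_{i,k}$ by at most $\tau$. Therefore
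$$|\hat V_{i,k}-J_i(\sigma_k)|\le\tau\varepsilon+\frac1K+\tau\,\mathbb E\Big[\sum_j\ell_\vartheta(x_{k,j},\beta_j)+L\delta_k\,\Big|\,\mathcal G_k\Big].\tag{10}$$

It remains to bound the model error in (10). Now condition only on $\mathcal F_k$. Let $p_\theta(x)$ be the probability that agent $i$ visits $x=(j,s,a)$ given $\vartheta=\theta$, and let $p(x)=\sum_\theta q_k(\theta)p_\theta(x)$. For $p(x)>0$, define
$$\bar\ell_\theta(x)=\mathbb E[\ell_\theta(x,\alpha_{k,j})\mid\mathcal F_k,\ x_{k,j}=x],\qquad\bar\delta(x)=\mathbb E[\|\alpha_{k,j}-\beta_j\|\mid\mathcal F_k,\ x_{k,j}=x].$$
Then $\ell_\theta(x,\beta_j)\le\bar\ell_\theta(x)+2L\bar\delta(x)$ and $\sum_xp(x)\bar\delta(x)=\mathbb E[\delta_k\mid\mathcal F_k]$. By Cauchy–Schwarz,
$$\sum_{\theta,x}q_k(\theta)p_\theta(x)\bar\ell_\theta(x)\le\Big(\sum_{\theta,x}\frac{q_k(\theta)p_\theta(x)^2}{p(x)}\Big)^{1/2}\Big(\sum_{\theta,x}q_k(\theta)p(x)\bar\ell_\theta(x)^2\Big)^{1/2}.$$
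The first sum on the right is at most $\tau SA$, because $p_\theta(x)\le1$. The second is at most $\sum_\theta q_k(\theta)\mathbb E[X_k(\theta)\mid\mathcal F_k]$, by Jensen's inequality. Taking expectations, summing over $k$ and applying Cauchy–Schwarz again gives
$$\sum_k\mathbb E\sum_j\ell_{\vartheta_{i,k}}(x_{k,j},\beta_{k,j})\le\sqrt{\tau SAKX}+2LF.$$
Substitute this into the sum of (10) over $k$, and then into the sum of (9). ∎

### E. Proof of Theorem 1

Since $C\le K$, we have $\lambda\tau\le1/3$. Also,
$$2\tau\sqrt{\tau SAKX}\le\frac X{10\tau\lambda}+10\lambda\tau^4SAK.$$
Lemma 4, the choice of $\lambda$, and $SA\ge2$ then give
$$U+2\tau\sqrt{\tau SAKX}+2\le\frac C\lambda+\frac{21}2\lambda\tau^4SAK+\tau^{3/2}\sqrt{KC}+2\le9\tau^2\sqrt{SAKC}.$$
By Lemma 5,
$$\frac1K\sum_k\mathbb E\,\mathrm{Err}_{i,k}\le9\tau^2\sqrt{\frac{SAC}K}+\tau L\Big(\frac{7F}K+\eta\Big)+2\tau\varepsilon.\tag{11}$$

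For (a), Lemmas 1 and 2 give $F/K\le\Lambda\sqrt{\tau b/2}$. Since $b\ge\tau A/n$, we also have $\eta=\Lambda/n\le\Lambda\sqrt{\tau b/2}$. Now (3) follows from (11) and $8/\sqrt2<6$.

For (b), the same lemmas give
$$\frac FK\le\kappa+\frac{\tau^2b}{2\kappa^2}\le\frac\varepsilon6+\frac{9\varepsilon}{2\tau A}\le\frac{5\varepsilon}2 .$$
Moreover $\varepsilon^3\ge(\tau A)^4/n$, so $\eta\le\varepsilon\sqrt{2/A^3}\le\varepsilon/2$. Now (4) follows from (11). ∎

### F. Extensions

Theorem 1 needs no prior knowledge of the models beyond their Lipschitz constants.

**Corollary 1.** *Fix $S,A,\tau,L,L_p$. For each $K$ there is a prior $g$ such that, for all Lipschitz models $\theta_1,\dots,\theta_n$ and every $i$, Algorithm 1 with $\varepsilon=0$ satisfies*
$$\frac1K\sum_k\mathbb E\,\mathrm{Err}_{i,k}=O\Big(K^{-1/(2A)}+\sqrt{\log n/n}\Big).$$

*Proof.* Uniformly bounded, uniformly Lipschitz functions on a $d$-dimensional simplex have sup-norm $\xi$-nets of log-cardinality $O(\xi^{-d})$ [19]. The set of Lipschitz models thus contains a $\xi$-net, in the uniform total variation distance, of log-cardinality $O(\xi^{-(A-1)})$.

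Mix each kernel in the net with the uniform distribution on the $2S$ outcomes, giving the latter weight $\xi$. This does not increase the Lipschitz constants. Let $g$ be uniform on the resulting class $\Theta$.

Every $\theta_i$ is within $2\xi$ of some $\bar\theta_i\in\Theta$, all of whose probabilities are at least $\xi/(2S)$. Bounding KL by $\chi^2$ gives $D_i\le(4\xi)^2\cdot2S/\xi=32S\xi$. With $\xi=K^{-1/A}$, condition (1) holds with $C=O(K^{1-1/A})$. For large $K$ we have $C\le K$, and Theorem 1(a) applies. For the remaining $K$, use $\mathrm{Err}_{i,k}\le2\tau$. ∎

With a shared random seed, the rate also holds at each individual episode, and $K$ need not be known.

**Corollary 2.** *Suppose every $\theta_i$ lies in $\Theta$, and let $B(K)$ be the right side of (3) with $C=\max\{1,\log|\Theta|\}$. With a shared random seed, the agents can ensure $\mathbb E\,\mathrm{Err}_{i,k}\le2B(k/8)$ for every $i$ and every $k\ge3$. The expectation includes the seed.*

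*Proof.* Divide time into phases $p=0,1,\dots$ of $2^{p+1}$ episodes. In phase $p$, run Algorithm 1 afresh, with uniform $g$ and $\varepsilon=0$, on a block of $2^p$ consecutive episodes. The offset of the block is uniform on $\{0,\dots,2^p-1\}$.

Outside the block, the agents use the seed to select a uniform episode of the previous block. They reuse their strategies and value estimates from that episode and discard the new data. In phase $0$, play outside the block is arbitrary.

Fix an episode $k$ in phase $p\ge1$. It occupies any given position in the block with probability at most $2^{-p}$, independently of the run. Since (3) holds trivially when $K<C$, we get $\mathbb E\,\mathrm{Err}_{i,k}\le B(2^p)+B(2^{p-1})$. Finally, $B$ is decreasing and $k\le2^{p+2}$. ∎

**Remark.** Theorem 1(a) also holds when the agents are coupled through an announced distribution of state–action pairs, with $A$ replaced by $SA$ in $b$. Algorithm 2 then forecasts and reweights the pair $(s,a)$. Line 5 is almost surely well defined because, by induction, each pair $(\bar\theta_i,h_i)$ keeps positive weight. In Lemma 1 one sums only over transcripts for which it is well defined. The rest of the proof is unchanged.

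### G. The Rates in $K$ and $n$ Cannot Be Improved

**Theorem 2.**

*(a) There is a class of two models, with $S=\tau=1$, $A=2$ and $L=0$, such that for all $n$, $K$ and every algorithm, some assignment of models gives*
$$\frac1{nK}\sum_{i,k}\mathbb E\,\mathrm{Gap}_i(\sigma_k)\ge\frac1{16\sqrt K}.$$

*(b) There is a game with identical agents, $S=2$, $A=4$, $\tau=3$, $L=1/3$ and $L_p=0$, such that for $n\ge8$ every oblivious profile $\sigma$ satisfies*
$$\frac1n\sum_i\mathrm{Gap}_i(\sigma)\ge\frac1{17\sqrt n}.$$

*Proof.* (a) This is the standard two-point argument. Let $\xi=1/(8\sqrt K)$. Each agent has two actions with mean rewards $\frac12\pm\xi$, and the better action is chosen uniformly and independently across agents.

Conditioned on the two possible models of agent $i$, the laws of the entire history have KL divergence at most $16K\xi^2/(1-4\xi^2)\le4/15$. Their total variation distance is thus below $1/2$. In each episode, agent $i$ therefore plays its worse action with probability at least $1/4$, at a cost of $2\xi$. The bound holds on average over assignments, and hence for one of them.

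(b) Step 1 has no reward and moves agent $i$ to an independent fair bit $z_i$, which remains its state. An action is a pair $(c,d)\in\{0,1\}^2$. Let $f_j(z)$ be the fraction of agents playing $c=z$ at step $j$, and let $f(z)$ be the fraction in state $z$. The mean reward is $\mathbf 1\{c=z_i\}$ at step 2, and $\frac23\mathbf 1\{c=z_i\}+\frac13f_3(d)$ at step 3.

Let $p_{i,j}$ be the probability that agent $i$ plays $c\ne z_i$ at step $j$, and let $\bar p_j$ be its average over $i$. Then $\mathbb E|f_j(1)-f(1)|\le\bar p_j$. An oblivious choice of $d$ is independent of the other agents' states, so
$$J_i(\sigma)\le\tfrac53-p_{i,2}-\tfrac23p_{i,3}+\tfrac13\big(\tfrac12+\tfrac1{2n}+\bar p_3\big).$$
Agent $i$ can instead always play $c=z_i$ and, at step 3, choose $d$ to maximize $f_2(d)$. This uses only its own state and the announcements. It earns at least
$$\tfrac53+\tfrac13\big(\tfrac12+\mathbb E|f(1)-\tfrac12|-2\bar p_2-\bar p_3\big).$$
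Subtracting and averaging over $i$, the mean gap is at least $\frac13\big(\mathbb E|f(1)-\frac12|-\frac1{2n}\big)$. Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives $\mathbb E|f(1)-\frac12|\ge1/\sqrt{8n}$. For $n\ge8$, the mean gap is therefore at least $1/(6\sqrt{8n})\ge1/(17\sqrt n)$. ∎

## V. Conclusion

Agents with different unknown models can learn an approximate equilibrium of any Lipschitz action-coupled game from their own trajectories and the action distribution. Private posterior sampling with a public forecast removes the convergence assumption of [1] and, for finite model classes, attains the optimal order $K^{-1/2}$. A small stabilizing fraction of agents removes the exponential dependence on the episode length.

The guarantees concern expected equilibrium errors, and do not assert that play settles at a single equilibrium. It remains open whether the square-root rates and polynomial dependence on $\tau$ can be achieved together, and for which games the forecast can be computed efficiently.
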